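\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\ast}

\title{\bf Outcome Imputation Without Regularity Conditions:
Intervals of Near-Optimal Length at Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step outcome imputation gives large-sample inference for the treatment
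effect defined by an imputation model, provided that the imputation parameter
has a regular, asymptotically linear estimator. We remove this proviso for
models fitted by estimating equations. Our confidence interval has its nominal
coverage at every sample size, with no smoothness or identification condition.
At every distribution its length is bounded by the local Hellinger modulus of
the treatment effect, which also bounds the length of any valid interval from
below. In a model given by finitely many moment restrictions, the interval
therefore competes with one tailored to the true distribution. The cost is a
constant factor in sample size for linear and repeated measures imputation, and
a factor $\log n$ for general Vapnik--Chervonenkis families. For logistic
imputation the logarithm in the modulus bound cannot be removed. At regular
distributions, given a moment bound, the same construction attains the efficient
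Wald length with the imputation parameter unknown.
\end{abstract}

\section{Introduction}

A rule for imputing missing outcomes in a randomized controlled trial (RCT)
defines a treatment effect of its own: the contrast between arms in the mean of
the completed outcome. \citet{Nordland} estimate this effect directly. Their main
result is an asymptotically linear expansion that accounts for the fitted
imputation model, and it justifies a Wald interval where Rubin's rules can fail
\citep{RW}. The expansion presupposes a smooth imputation function and a regular,
asymptotically linear estimator of its parameter. It offers no protection when
there are few retrieved dropouts, when a logistic model is close to separation,
or when the estimating equation is nearly singular or has several roots.
Section~\ref{sec-rd} gives an example where the Wald coverage is asymptotically
at most $1-e^{-1}$, although the number of retrieved dropouts diverges.
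\citet{Nordland} also leave small-sample inference and efficiency calibration
for future work.

We give a result that covers regular and irregular cases together. An irregular
problem has no influence function, and so no standard error to aim for. Its place
is taken by the local Hellinger modulus, the range of the treatment effect over
distributions that are hard to distinguish from the true one. This benchmark goes
back to \citet{DL} and, at a single distribution, to \citet{CL}. It is always a
lower bound, but it is not always attainable; see \citet{CV} for location models.

The closest work is of three kinds. Intervals that have finite-sample coverage
and asymptotically the Wald length are known for means
\citep{RoW,Ming,MTR,RMT} and for least squares coefficients \citep{DGG}; see also
\citet{SR} on the near-optimality of betting intervals and \citet{Sandoval} on
treatment effects with complete data. Identification-robust tests for estimating
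equations have asymptotically correct level under weak identification
\citep{SW,CZ}. Finally, \citet{KOE} prove asymptotic optimality over Hellinger
neighborhoods for regular moment models. To our knowledge, no earlier result
bounds the length of an interval by the local modulus, at every distribution and
sample size, for a functional of the root of a general estimating equation.

Compared with the result of \citet{Nordland}, we obtain the following.
\begin{enumerate}
\item Coverage holds at every sample size. The imputation model need not be
smooth, and its parameter need not be identified.
\item The length is near-optimal at every distribution, whatever the rate of
convergence there. The bound has no logarithmic factor for linear and repeated
measures imputation. It has one for logistic imputation, where we show that it is
necessary.
\item At regular distributions the interval is asymptotically no longer than
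either of their Wald intervals. It can be strictly shorter even when their
working outcome models are correct.
\end{enumerate}

The construction uses several known ideas. A test is chosen on one half of the
data and applied to the other, as in \citet{WRB}. The bounded criterion for
choosing it comes from $\rho$-estimation \citep{BB}. The duality behind it is of
the kind studied by \citet{LRRa,LRRb}. The final refinement follows
\citet{BeBo} and \citet{CZ}, and uses the RCT augmentation of \citet{ZTD}.

Section~\ref{sec-meth} defines the interval and states the results.
Section~\ref{sec-ex} applies them to specific imputation models, and
Section~\ref{sec-dis} discusses their limits. The main proofs are in the
Supplementary Material.

\section{Methods}\label{sec-meth}

\subsection{Setup \& Target Parameter}

We observe $n\ge2$ iid copies of $O=(X,A,Z,\Delta,\Delta Y)$, with values in a
known space $\cO$. Here $X$ holds the baseline covariates, $A$ is the binary
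treatment, $Z$ holds the post-randomization variables, and $\Delta=1$ when $Y$ is
observed. The allocation probability $g\in(0,1)$ is known. A law $P$ is
\emph{randomized} if $P(A=1\mid X)=g$. We write $P\varphi=\int\varphi\,dP$ and
$\|\varphi\|_{P}=(P\varphi^2)^{1/2}$.

For an imputation function $U$, put
\[
\tilde Y(\theta)=\Delta Y+(1-\Delta)U(X,A,Z;\theta),\qquad
f(\theta)=\Big(\frac Ag-\frac{1-A}{1-g}\Big)\tilde Y(\theta).
\]
The imputation parameter $\ts\in\Theta\subseteq\R^k$ solves $Pm(\ts)=0$, where
$m(\theta)=m(O;\theta)\in\R^k$ is a known estimating function. The examples of
\citet{Nordland} are fitted in this way. The target is
\[
\Psi=Pf(\ts)=\E[\tilde Y(\ts)\mid A=1]-\E[\tilde Y(\ts)\mid A=0].
\]
The imputation model may be misspecified. If there are several roots, each of
them defines a target to be covered.

Prior knowledge is expressed through fixed functions $c_1,\dots,c_J$ of $O$ and
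the model
\[
\cM=\{Q:\ Qc_j\le0,\ j=1,\dots,J\}.
\]
Integrability is understood as part of every moment restriction. The list
contains $\pm(A-g)b_l(X)$ for chosen covariate functions $b_1=1,b_2,\dots$. If $X$
is categorical and the $b_l$ span all functions of $X$, these restrictions say
exactly that $Q$ is randomized. For unbounded data the list should also contain a
moment bound, since even a mean admits no informative interval without some
restriction on the tails \citep{BS}. Let
\[
\cN(\theta,\psi)=\{Q\in\cM:\ Qm(\theta)=0,\ Qf(\theta)=\psi\}.
\]
An interval is \emph{valid on $\cM$} if, for all $(\theta,\psi)$, it contains
$\psi$ with probability at least $1-\alpha$ under every $Q\in\cN(\theta,\psi)$.

Write $\aff(P,Q)=\int\sqrt{dP\,dQ}$ and $H^2(P,Q)=1-\aff(P,Q)$. Define
\begin{align*}
\cS_P(\eps)&=\{(\theta,\psi):\ H^2(P,Q)\le\eps\text{ for some }
Q\in\cN(\theta,\psi)\},\\
\omega_P(\eps)&=\sup\{\psi-\psi':\ (\theta,\psi),(\theta',\psi')\in\cS_P(\eps)\}.
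\end{align*}
This is the local modulus. It may be infinite, and we set it to zero if
$\cS_P(\eps)$ is empty.

Let $\cV_\theta$ be the linear span of $1$, $f(\theta)$, the coordinates of
$m(\theta)$, and $c_1,\dots,c_J$. Put $\cV=\bigcup_\theta\cV_\theta$. The length
bound uses one of two conditions, neither of which involves the law of the data.
\begin{description}
\item[(V)] $\cV$ is a pointwise measurable VC-subgraph class of index at most
$v$. In this case put $d_n=v\log(en)$.
\item[(L)] $\cV$ lies in a linear space of functions of dimension $v$. In this
case put $d_n=v\log(ev)$.
\end{description}
Pointwise measurability means that $\cV$ has a countable subclass that is
sequentially dense under pointwise convergence. It holds under (L), and also
whenever $U$ and $m$ are continuous in $\theta$.

\subsection{Estimation \& Guarantees}

Fix $\alpha\in(0,1)$ and $0<\delta\le\alpha/4$. The procedure discards candidate
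pairs $(\theta,\psi)$ in two steps. The first gives the bound by the modulus. The
second gives the exact constant in regular problems.

\paragraph{Step 1.} Discard $(\theta,\psi)$ if $\cN(\theta,\psi)$ is empty.
Otherwise let $u_+=\max(u,0)$ and
\[
\cE(\theta,\psi)=\{u_+:\ u\in\cV_\theta,\ Qu_+\le1\text{ for all }
Q\in\cN(\theta,\psi)\}.
\]
For example, this class contains each function
$1+t_0\{f(\theta)-\psi\}+t^\top m(\theta)+\sum_js_jc_j$, with all $s_j\ge0$, that
is nonnegative on $\cO$. Let $\PP_{(1)}$ and $\PP_{(2)}$ be the empirical
measures of the first $\lfloor n/2\rfloor$ observations and of the others. With
\[
\rho(x)=\frac{x-1}{x+1},
\]
choose $\widehat E\in\cE(\theta,\psi)$ to maximize $\PP_{(1)}\rho(E)$ to within
$1/n$. Taking the first such element from a countable dense list of coefficient
vectors makes the choice measurable. Discard the pair if
\begin{equation}\label{eq-test}
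\prod_{i>n/2}\frac{1+\widehat E(O_i)}2\ge\frac1\delta .
\end{equation}
Let $\widehat\cS$ be the set of remaining pairs.

\paragraph{Step 2.} This step is optional and requires the following condition.
\begin{description}
\item[(M)] There are known functions $K>0$ and $F$, and a known $q\in(2,3]$, such
that $\max\{|f(\theta)|,\|m(\theta)\|\}\le K(\theta)F(O)$ and $QF^q\le1$ for all
$Q\in\cM$.
\end{description}
From the first $n_0<n$ observations, compute any vector
$\widehat\lambda\in\R^k$ and any bounded function $\widehat h$ of $X$. Put
\[
G(\theta)=f(\theta)+\widehat\lambda^\top m(\theta)-(A-g)\widehat h(X),\qquad
B(\theta)=(1+\|\widehat\lambda\|)K(\theta)+\|\widehat h\|_\infty .
\]
Let $\bar G(\theta)$ and $\widehat\sigma^2(\theta)$ be the empirical mean and
variance of $G(\theta)$ over the other $N=n-n_0$ observations. With
$z=\Phi^{-1}(1-\alpha/2+\delta)$, discard the pair if
\begin{equation}\label{eq-step2}
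|\bar G(\theta)-\psi|>\frac{z\,\widehat\sigma(\theta)}{\sqrt N}
+\frac{10(1+z)B(\theta)}{\delta N^{1-1/q}} .
\end{equation}

The interval $\widehat I$ is the convex hull of the values $\psi$ in the
surviving pairs, and $|\widehat I|$ is its length. Below, a statement holds with
probability at least $p$ if it holds on a measurable event of probability at
least $p$.

\begin{theorem}\label{thm-main}
The following hold with or without Step 2.
\begin{enumerate}
\item[(a)] If $P\in\cN(\ts,\Psi)$ is randomized, then $\Psi\in\widehat I$ with
probability at least $1-\alpha$. If Step 2 is omitted, or $\widehat h$ always
lies in the span of the $b_l$, then $\widehat I$ is valid on $\cM$.
\item[(b)] Assume (V) or (L). There is a universal constant $C$ such that, for
every $P\in\cM$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\widehat\cS\subseteq\cS_P(\eps_n)\quad\text{and}\quad
|\widehat I|\le\omega_P(\eps_n),\qquad
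\eps_n=C\,\frac{d_n+\log\{1/(\beta\delta)\}}n .
\]
\item[(c)] Let $\alpha\le1/10$ and $\eps>0$. Let $I'$ be any interval that is
valid on $\cM$ and uses $n'\le1/(128\eps)$ observations. Under every $P\in\cM$,
we have $|I'|\ge\omega_P(\eps)$ with probability at least $0.55$.
\end{enumerate}
\end{theorem}

The competitor in (c) may be designed with knowledge of $P$, as long as it is
valid on $\cM$. Take $\eps=\eps_n$ and fix $\beta$, $\delta$ and $v$. With
probability at least $1-\beta$, our interval is then no longer than the median
length of any such competitor that has $c\,n$ observations under (L), or
$c\,n/\log n$ observations under (V). The constant $c>0$ depends on neither $P$
nor $n$.

We next consider the regular case. Fix a randomized law $P\in\cN(\ts,\Psi)$.
\begin{description}
\item[(R1)] On a ball in $\Theta$ centered at $\ts$, the functions $f$ and $m$
are twice continuously differentiable in $\theta$. Their first derivatives have
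an envelope in $L_2(P)$, and their second derivatives have one in $L_1(P)$. The
matrix $P\nabla_\theta m(\ts)$ is invertible.
\item[(R2)] $K$ is bounded on that ball, and
$\inf_{\|\theta-\ts\|>\eta}\|Pm(\theta)\|/K(\theta)>0$ for every $\eta>0$.
\end{description}
Put $\lambda^\top=-P\nabla_\theta f(\ts)\{P\nabla_\theta m(\ts)\}^{-1}$, and for
$h\in L_2(P)$ define
\[
D=f(\ts)+\lambda^\top m(\ts),\qquad
\phi_h=D-\Psi-(A-g)h(X),\qquad \sigma_h^2=P\phi_h^2 .
\]

\begin{theorem}\label{thm-reg}
Assume (V) or (L), together with (M), (R1) and (R2). Suppose that $n_0=o(n)$,
$1/\delta=O(\log n)$, and
\[
\|\widehat\lambda-\lambda\|=o_P\{(\log n)^{-1/2}\},\qquad
\|\widehat h-h\|_P=o_P(1),\qquad \|\widehat h\|_\infty=O_P(\log n).
\]
Then, with $\PP_n$ the empirical measure of the whole sample,
\[
\sup_{\psi\in\widehat I}\sqrt n\,|\psi-\Psi-\PP_n\phi_h|\le z\sigma_h+o_P(1).
\]
Moreover, $\bar G(\widehat\theta)=\Psi+\PP_n\phi_h+o_P(n^{-1/2})$ for every
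$\sqrt n$-consistent $\widehat\theta$.
\end{theorem}

If $\delta\to0$, however slowly, then $z$ tends to the usual quantile
$\Phi^{-1}(1-\alpha/2)$. The price in Theorem~\ref{thm-main}(b) is the term
$\log(1/\delta)$. Under (V) this term is absorbed by $d_n$.

\subsection{Link to One-step Imputation}

For the treatment contrast, both estimators of \citet{Nordland} have influence
functions of the form $\phi_h$. The influence function of $\widehat\theta$ is
$-\{P\nabla_\theta m(\ts)\}^{-1}m(\ts)$, so their imputation term equals
$\lambda^\top m(\ts)$. Let $Q_a(X)$ be the limit of the working outcome model in
arm $a$, shifted to have mean $\E[\tilde Y(\ts)\mid A=a]$. Their direct estimator
then has
\[
h=Q_1/g+Q_0/(1-g).
\]
For their component-wise estimator, the delta method combines the three
unaugmented influence functions into $D-\Psi$, up to a multiple of $A-g$. Each
augmentation adds $A-g$ times a function of $X$.

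Let $h_0(X)=\E[D\mid X,A=1]-\E[D\mid X,A=0]$. Since
$\E[(A-g)\phi_{h_0}\mid X]=0$,
\begin{equation}\label{eq-pyth}
\sigma_h^2=\sigma_{h_0}^2+g(1-g)\|h-h_0\|_P^2 .
\end{equation}
This is the projection of \citet{ZTD}, and $\phi_{h_0}$ is the efficient
influence function for an RCT with $\ts$ unknown. With $h=h_0$ and $\delta\to0$,
Theorem~\ref{thm-reg} gives an interval that is asymptotically no longer than
either Wald interval. Even with a correct working outcome model, the direct
estimator has excess variance
\[
g(1-g)\,\big\|\lambda^\top\{\E[m(\ts)\mid X,A=1]-\E[m(\ts)\mid X,A=0]\}\big\|_P^2 ,
\]
which need not vanish when the imputation model is misspecified. By
\eqref{eq-pyth}, the least squares fit of $D$ on the functions $(A-g)b_l(X)$ does
at least as well as any augmentation in their span. Calibration in the sense of
\citet{Bannick} should therefore be applied to $D$.

The requirements on $\widehat\lambda$ and $\widehat h$ are mild. Let $n_0$ be of
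order $n/\log n$, and plug a $\sqrt{n_0}$-consistent pilot estimate of $\ts$ into
the empirical version of $\lambda$. By (R1), the error is $O_P(n_0^{-1/2})$. For
Euclidean $X$, regress the estimated $D$ on $X$ in each arm by a universally
consistent nearest neighbor rule \citep{Stone}, take the difference, and clip it
at $\pm\log n$. The error in the estimated $D$ is at most $o_P(1)$ times a fixed
square-integrable function, and the regression weights are nonnegative. Hence
$\|\widehat h-h_0\|_P=o_P(1)$, with no working model to specify.

\section{Imputation Model Examples}\label{sec-ex}

We use two consequences of the triangle and Cauchy--Schwarz inequalities. If
$H^2(P,Q)\le\eps$, then
\begin{equation}\label{eq-hell}
\big|\|\varphi\|_P-\|\varphi\|_Q\big|\le\sqrt{2\eps}\,\|\varphi\|_\infty,\qquad
\int|\varphi|\,|dP-dQ|\le\sqrt{2\eps}\,(\|\varphi\|_P+\|\varphi\|_Q).
\end{equation}

\subsection{Linear and repeated measures imputation}

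Let $U=W^\top\theta$ and $m(\theta)=RW(Y-W^\top\theta)$, where $W$ is a function
of $(X,A,Z)$ and $R\le\Delta$ indicates the subjects used in the fit. Both $f$
and $m$ are affine in $\theta$, so (L) holds. Suitable choices of $R$, $W$ and
$\Delta$ give the reference-based, retrieved dropout and hypothetical strategies.
In (M) one can take $K(\theta)$ proportional to $1+\|\theta\|$, and (R2) then
holds if $P[RWW^\top]$ is invertible. Theorem~\ref{thm-main} does not need
invertibility.

Condition (L) also holds for a Gaussian repeated measures model with a linear
mean, for any number of visits and any covariance structure. Within each arm and
missingness pattern, the score and the conditional mean are polynomials of degree
at most two in the regressors and observed outcomes. Only their coefficients
depend on $\theta$.

\subsection{Imputation from few retrieved dropouts}\label{sec-rd}

Let $Y$ be binary and $g=1/2$. Let $T$ indicate the subjects in the treated arm
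who discontinue. Their missing outcomes are imputed by the response rate of those
retrieved, and other missing outcomes by zero. Thus $U=T\theta$,
$m(\theta)=T\Delta(Y-\theta)$ and $\Theta=[0,1]$. Put $\pi=P[T\Delta]>0$,
$\kappa=P[T(1-\Delta)]$ and $p=\ts$.

If $(\theta,\psi)\in\cS_P(\eps)$, then \eqref{eq-hell} applied to $m(\theta)$ and
$f(\theta)$ gives
\begin{align*}
\pi|\theta-p|&\le2\sqrt{2\eps\pi}\,\big\{\sqrt{p(1-p)}+|\theta-p|\big\}+2\eps,\\
|\psi-\Psi|&\le4\sqrt{2\eps}+2\kappa|\theta-p| .
\end{align*}
Solve the first inequality when $\pi\ge32\eps$, and use $|\theta-p|\le1$
otherwise. Since (L) holds, Theorem~\ref{thm-main}(b) shows that, with
probability at least $1-\beta$,
\[
|\widehat I|\le C'\left[\frac1{\sqrt n}
+\kappa\min\Big\{1,\ \sqrt{\frac{p(1-p)}{n\pi}}+\frac1{n\pi}\Big\}\right],
\]
where $C'$ depends only on $\beta$, $\delta$ and $J$.

Now fix $\kappa>0$ and let $\pi=n^{-3/4}$ and $p=n^{-1/4}$. With probability
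tending to $e^{-1}$, no retrieved dropout responds. On that event both
$\widehat\theta$ and its estimated influence function are zero. The Wald interval
without covariate adjustment then has length $O_P(n^{-1/2})$, while its center
misses $\Psi$ by $2\kappa n^{-1/4}+O_P(n^{-1/2})$. Its coverage is thus
asymptotically at most $1-e^{-1}$. For fixed $\delta$, the interval $\widehat I$
keeps its level and has length $O_P(n^{-1/4})$.

\subsection{Reference-based logistic imputation}

Let $Y$ be binary, $U=\expit(W^\top\theta)$, $R=(1-A)\Delta$ and
$m(\theta)=RW(Y-U)$. Each member of $\cV$ is computed from finitely many
parameters and fixed functions of $O$ by a bounded number of arithmetic
operations and one exponential. Condition (V) therefore holds
\citep[Theorem 8.14]{AB}. In (M), $K$ can be constant. Then (R2) follows from
(R1), because $Pm$ is the gradient of a concave function.

In this model the logarithm in Theorem~\ref{thm-main}(b) is necessary, already
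with three parameters and bounded covariates.

\begin{proposition}\label{prop-log}
Let $g=1/2$, $X\in[0,1)$, $W=(1,\cos2\pi X,\sin2\pi X)^\top$ and $\Theta=\R^3$,
and let $\cM$ contain all randomized laws. There are randomized laws $P^{(n)}$
with $\omega_{P^{(n)}}(\eps)\le424\,\eps$ for all $\eps\ge1/n$, and with the
following property. If the intervals $I_n$, based on $n$ observations, have
coverage at least $1-\alpha$ at every randomized law, then under $P^{(n)}$
\[
\liminf_{n\to\infty}\Pr\Big(|I_n|\ge\frac{\log n}{3n}\Big)\ge1-2\alpha .
\]
\end{proposition}

For $\beta<1-2\alpha$, no interval with this coverage can therefore satisfy the
length bound of Theorem~\ref{thm-main}(b) with $\eps_n=o(\log n/n)$.

\section{Discussion}\label{sec-dis}

Regular estimation of the imputation parameter is needed neither for coverage
nor for near-optimal length. Its role is to supply a Gaussian limit, and with it
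an exact constant. In return we have required that the parameter be defined by an
estimating equation, and Step 2 uses a known moment bound.

Theorem~\ref{thm-main} compares intervals that use randomization through finitely
many covariate functions. This is no restriction for categorical covariates. For
continuous covariates some restriction is unavoidable, because a competitor
tailored to $P$ knows the outcome regression. Appendix~\ref{app-lower} shows that
the modulus over all randomized laws can be of order $1/n$ at distributions where
a given valid interval has length of order at least $n^{-1/2}$.
Theorem~\ref{thm-reg} recovers the full benefit of randomization asymptotically.

Some questions remain. Proposition~\ref{prop-log} shows that the modulus bound is
sharp, but not that a logarithmic loss relative to the best tailored interval is
necessary. We have not optimized the dependence on $v$. The margin in
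\eqref{eq-step2} is crude, so Step 2 will be active only in very large samples.
Computing $\widehat I$ requires a global search over $\theta$, and we make no
claim about its numerical performance at the usual trial sizes.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Coverage of the interval}

\begin{lemma}\label{lem-mean}
Let $\xi_1,\dots,\xi_N$ be iid with mean $\mu$ and $\E|\xi_1|^q\le B^q$, where
$2<q\le3$ and $B>0$. Let $\widehat\sigma^2=N^{-1}\sum_i(\xi_i-\bar\xi)^2$. For
$z\ge0$ and $0<\delta<1$,
\[
\Pr\Big(|\bar\xi-\mu|>\frac{z\widehat\sigma}{\sqrt N}
+\frac{10(1+z)B}{\delta N^{1-1/q}}\Big)\le2\Phi(-z)+\delta .
\]
\end{lemma}

\begin{proof}
Center the variables and divide by $2B$, so that $\mu=0$ and $\E|\xi_1|^q\le1$.
Put $\sigma^2=\E\xi_1^2$ and $r=N^{1/q-1/2}$. The event becomes
$\sqrt N|\bar\xi|>z\widehat\sigma+5(1+z)r/\delta$. If $\sigma\le5r/\sqrt\delta$,
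its probability is at most $\delta$ by Chebyshev's inequality.

Suppose that $\sigma>5r/\sqrt\delta$. For independent centered $\zeta_i$ with
total variance one, the Kolmogorov distance between $\sum_i\zeta_i$ and the
standard normal is at most $4.1\sum_i\E\min(\zeta_i^2,|\zeta_i|^3)$ \citep{CS}.
Hence
\[
\Pr(\sqrt N|\bar\xi|>z\sigma)\le2\Phi(-z)+8.2(r/\sigma)^q\le2\Phi(-z)+\delta/2 .
\]
For independent centered $\zeta_i$ and $1\le s\le2$, we also have
$\E|\sum_i\zeta_i|^s\le2\sum_i\E|\zeta_i|^s$ \citep{vBE}. With
$\zeta_i=\xi_i^2-\sigma^2$ and $s=q/2$, this gives
\[
\E(\widehat\sigma-\sigma)^2\le\E|\widehat\sigma^2-\sigma^2|\le4r^2+1/N\le5r^2 .
\]
So $\Pr(\sigma>\widehat\sigma+5r/\delta)\le\delta^2/5$. Adding the two bounds
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(a)]
Consider the pair $(\ts,\Psi)$. Given the first half of the sample,
$P\widehat E\le1$. The product in \eqref{eq-test} thus has conditional mean at
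most one, and Step 1 discards the pair with probability at most $\delta$.

If Step 2 is used, either hypothesis in (a) gives $P[(A-g)\widehat h]=0$. Given
the first $n_0$ observations, $G(\ts)$ then has mean $\Psi$ and $L_q$ norm at
most $B(\ts)$. By Lemma~\ref{lem-mean}, \eqref{eq-step2} holds at $(\ts,\Psi)$
with probability at most $2\Phi(-z)+\delta=\alpha-\delta$. A union bound
completes the proof.
\end{proof}

\section{Separating a distribution from a candidate pair}

The next lemma shows that the finite-dimensional class $\cE(\theta,\psi)$ detects
Hellinger distance from the whole of $\cN(\theta,\psi)$. No boundedness or
interior point condition is assumed. Boundary cases are handled by facial
reduction \citep{BW}.

\begin{lemma}\label{lem-dual}
Let $0<\eps<1$. Suppose that $\cN=\cN(\theta,\psi)$ is nonempty and that
$H^2(P,Q)\ge\eps$ for all $Q\in\cN$. Then some $E\in\cE=\cE(\theta,\psi)$
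satisfies
\[
P\rho(E)-\tfrac12P\rho(E)^2\ge\eps/2 .
\]
\end{lemma}

\begin{proof}
Let $\chi(x)=4/(1+x)^2$ for $x\ge0$. Then $2\rho-\rho^2=1-\chi$ and
$\chi(x)\le\min(4,1/x)$. Put $a=\sup_{Q\in\cN}\aff(P,Q)^2$. Since
$a\le(1-\eps)^2<1-\eps$, it is enough to show that
$\inf_{E\in\cE}P\chi(E)\le a$.

We first turn the inequality restrictions into equalities. On $\cO$, let
\[
\Gamma=(1,\ f(\theta)-\psi,\ m(\theta),\ c_1,\dots,c_J).
\]
Adjoin $J$ points to $\cO$, with no $P$-mass. At the $j$th of them, let $\Gamma$
be the unit vector in the coordinate of $c_j$. Put $\gamma_0=(1,0,\dots,0)$, and
call a finite measure $\nu$ on the enlarged space \emph{feasible} if
$\nu\Gamma=\gamma_0$. The restrictions to $\cO$ of the feasible measures are
exactly the members of $\cN$.

We claim that, for every measurable set $S$ that carries all feasible measures,
\begin{equation}\label{eq-claim}
\inf_{E\in\cE}P[\chi(E)1_S]\le a .
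\end{equation}
Taking $S$ to be the whole enlarged space then proves the lemma. We use induction
on the dimension of the linear span $L$ of $\Gamma(S)$. Let $\mathcal K$ be the
set of vectors $\nu\Gamma$, where $\nu$ is a finite measure on $S$ that
integrates $\Gamma$. It is a convex cone that spans $L$ and contains $\gamma_0$.

\emph{Case 1: $\gamma_0$ is interior to $\mathcal K$ in $L$.} This always holds
when $\dim L=1$. For $\gamma\in\mathcal K$, define
\[
\Lambda(\gamma)=\sup\{\aff(P,\nu)^2:\ \nu\text{ is carried by }S,\
\nu\Gamma=\gamma\}.
\]
By Cauchy--Schwarz, $\Lambda(\gamma)$ is at most the first coordinate of
$\gamma$. The function $\Lambda$ is positively homogeneous, it is concave by the
reverse Minkowski inequality in $L_{1/2}(P)$, and $\Lambda(\gamma_0)=a$. It
therefore has a supergradient $t$ at $\gamma_0$, so that
$\Lambda(\gamma)\le a+t^\top(\gamma-\gamma_0)$. Taking $\gamma=0$ and
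$\gamma=2\gamma_0$ shows that $t^\top\gamma_0=a$. With $u=t^\top\Gamma$, we get
\[
\aff(P,\nu)^2\le\nu u
\]
for every finite measure $\nu$ on $S$ that integrates $\Gamma$. Point masses show
that $u\ge0$ on $S$.

Fix $\eta>0$. Put $S_j=S\cap\{\|\Gamma\|\le j\}$ and $x_j=P[1_{S_j}/(u+\eta)]$.
The choice $d\nu=1_{S_j}(u+\eta)^{-2}dP$ gives $x_j^2\le x_j$. Letting
$j\to\infty$ yields $P[1_S/(u+\eta)]\le1$. Every feasible $\nu$ has $\nu u=a$,
and $u\ge0$ on $S$, so $Qu\le a$ for all $Q\in\cN$. Hence the restriction to
$\cO$ of $E=(u+\eta)_+/(a+\eta)$ belongs to $\cE$, and
\[
P[\chi(E)1_S]\le P[1_S/E]\le a+\eta .
\]
This proves \eqref{eq-claim}.

\emph{Case 2: $\gamma_0$ is on the boundary of $\mathcal K$ in $L$.} There is a
nonzero $t\in L$ with $t^\top\gamma_0=0$ and $w=t^\top\Gamma\ge0$ on $S$. Every
feasible $\nu$ has $\nu w=0$, so it is carried by $S'=S\cap\{w=0\}$. The span of
$\Gamma(S')$ is orthogonal to $t$ and thus has smaller dimension than $L$. By
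induction, for each $\eta>0$ there is $u\in\cV_\theta$ with $u_+\in\cE$ and
$P[\chi(u_+)1_{S'}]\le a+\eta$.

The functions $E_j=(u+jw)_+$ on $\cO$ agree with $u_+$ on $S'$, so they belong to
$\cE$. They tend to infinity on $S\setminus S'$. By bounded convergence,
$P[\chi(E_j)1_S]\to P[\chi(u_+)1_{S'}]$, and \eqref{eq-claim} follows.
\end{proof}

\section{Length of the interval}

For $u\in\cV$, write $\rho_u=\rho(u_+)\in[-1,1)$ and $\tau_u=\rho_u+\rho_u^2/4$.
All constants $C_j$ below are universal. The proof of the next lemma uses
localized envelopes, as in \citet{GK}. Under (L), a maximal-volume basis bounds
these envelopes uniformly in $P$, and this removes the logarithm.

\begin{lemma}\label{lem-unif}
Assume (V) or (L). Let $\PP$ be the empirical measure of between $n/3$ and $n$
iid observations from $P$. Let $\varphi_u=\rho_u$ for all $u$, or
$\varphi_u=\tau_u$ for all $u$. With probability at least $1-\beta$,
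\[
|(\PP-P)\varphi_u|\le\tfrac18P\rho_u^2+C_0\frac{d_n+\log(1/\beta)}n
\qquad\text{for all }u\in\cV .
\]
\end{lemma}

\begin{proof}
By pointwise measurability and bounded convergence, we may take $\cV$ to be
countable. For $1/n\le x\le2$, let $\cF_x=\{\varphi_u:P\rho_u^2\le x\}$. Since
$|\varphi_u|\le\frac54|\rho_u|$, its members have second moment at most $2x$.

Each $\varphi_u$ is a fixed nondecreasing continuous function of $u$. So $\cF_x$
is VC-subgraph of index at most $v+2$, and its uniform $L_2$ covering numbers at
relative radius $\eta$ are at most $(C_1/\eta)^{6v}$, with $C_1\ge e$
\citep[Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]{VW}. Let $\cF\subseteq\cF_x$ be
finite, and give it the envelope
$F_x=\max\{\sqrt{2x},\max_{\varphi\in\cF}|\varphi|\}\le2$. The maximal inequality
of \citet[Corollary 5.1]{CCK} states that
\begin{equation}\label{eq-cck}
\E\sup_{\varphi\in\cF}|(\PP-P)\varphi|
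\le C_2\Big(\sqrt{\frac{x\ell}n}+\frac\ell n\Big),\qquad
\ell=v\log\frac{C_1\|F_x\|_P}{\sqrt{2x}} .
\end{equation}
Under (V), use $\|F_x\|_P/\sqrt{2x}\le\sqrt{2n}$.

Under (L), note that
\[
\tfrac13\min(|u-1|,1)\le|\rho_u|\le\min(|u-1|,1).
\]
Index $\cF$ by finitely many $u$ with $P\rho_u^2\le x$. The corresponding
functions $u-1$ span a space of dimension $r\le v$. Among them, choose a basis
$u_1-1,\dots,u_r-1$ with the largest absolute determinant in some fixed
coordinates. By Cramer's rule, each $u-1$ is a combination of this basis with
coefficients in $[-1,1]$. Consequently
\[
|\rho_u|\le\sum_{j=1}^r\min(|u_j-1|,1)\le3\sum_{j=1}^r|\rho_{u_j}| ,
\]
and $\|F_x\|_P\le\sqrt{2x}+4v\sqrt x$.

In both cases $\ell\le C_3d_n$, whichever finite $\cF$ was chosen. By monotone
convergence, \eqref{eq-cck} holds for $\cF_x$ with $C_3d_n$ in place of $\ell$.
By the inequality of \citet{Bousquet}, the supremum exceeds twice its mean by
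more than $C_4(\sqrt{xy/n}+y/n)$ with probability at most $e^{-y}$. Thus, with
probability at least $1-e^{-y}$,
\[
\sup_{\varphi\in\cF_x}|(\PP-P)\varphi|
\le C_5\Big\{\sqrt{\frac{x(d_n+y)}n}+\frac{d_n+y}n\Big\}.
\]

Let $x_0=C_6\{d_n+\log(1/\beta)\}/n$ with $C_6\ge1$, and take $C_0=3C_6$. If
$x_0>1$, the lemma is trivial. Otherwise, apply the last display with
$x_j=2^jx_0$ and $y_j=\log(1/\beta)+j+1$, for all $j\ge0$ with $x_j\le2$. The
failure probabilities sum to at most $\beta$. Since $(d_n+y_j)/n\le2x_j/C_6$, the
$j$th bound is at most $x_j/16$ when $C_6$ is large enough. For a given $u$, the
smallest $j$ with $P\rho_u^2\le x_j$ has $x_j\le\max(x_0,2P\rho_u^2)$. This
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(b)]
Pairs with empty $\cN(\theta,\psi)$ are always discarded. The claim is therefore
trivial if $\eps_n\ge1$, and we assume $\eps_n<1$. Put
$s=C_0\{d_n+\log(2/\beta)\}/n$. By Lemma~\ref{lem-unif}, with probability at
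least $1-\beta$,
\[
\max\big\{|(\PP_{(1)}-P)\rho_u|,\ |(\PP_{(2)}-P)\tau_u|\big\}
\le\tfrac18P\rho_u^2+s\qquad\text{for all }u\in\cV .
\]
We work on this event, which does not depend on the candidate pair.

Take $(\theta,\psi)\notin\cS_P(\eps_n)$ with $\cN(\theta,\psi)$ nonempty. Let $E$
be given by Lemma~\ref{lem-dual}, and write $\rho^\ast=\rho(E)$ and
$\widehat\rho=\rho(\widehat E)$. We have $\log\{(1+x)/2\}=-\log\{1-\rho(x)\}$.
Differentiation shows that $-\log(1-y)\ge y+y^2/4$ on $[-1,1)$. Hence
\begin{align*}
\PP_{(2)}\log\frac{1+\widehat E}2
&\ge\PP_{(2)}\big(\widehat\rho+\tfrac14\widehat\rho^{\,2}\big)
\ \ge\ P\widehat\rho+\tfrac18P\widehat\rho^{\,2}-s\\
&\ge\PP_{(1)}\widehat\rho-2s\ \ge\ \PP_{(1)}\rho^\ast-2s-1/n\\
&\ge P\rho^\ast-\tfrac18P\rho^{\ast2}-3s-1/n\ \ge\ \eps_n/2-3s-1/n .
\end{align*}
For a large enough universal $C$, the last expression is at least
$3\log(1/\delta)/n$. The second half has at least $n/3$ observations, so
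\eqref{eq-test} holds and the pair is discarded. Thus
$\widehat\cS\subseteq\cS_P(\eps_n)$. Step 2 only removes further pairs, so
$|\widehat I|\le\omega_P(\eps_n)$.
\end{proof}

\section{Asymptotic properties at regular distributions}

\begin{proof}[Proof of Theorem~\ref{thm-reg}]
Apply Theorem~\ref{thm-main}(b) with $\beta=1/n$, so that $\eps_n=O(\log n/n)$.
With probability tending to one, each $(\theta,\psi)\in\widehat\cS$ has a law
$Q\in\cM$ with $Qm(\theta)=0$ and $H^2(P,Q)\le\eps_n$. By \eqref{eq-hell} and
(M),
\[
\|Pm(\theta)\|\le K(\theta)\int F\,|dP-dQ|\le2\sqrt{2\eps_n}\,K(\theta).
\]
By (R2), these $\theta$ converge uniformly to $\ts$. By (R1), they then lie in a
ball $\Theta_n$ around $\ts$ whose radius $r_n$ is a fixed multiple of
$\sqrt{\log n/n}$.

Let $\PP_N$ be the empirical measure of the last $N$ observations. By the
definition of $\lambda$, the function
$\nabla_\theta f(\ts)+\lambda^\top\nabla_\theta m(\ts)$ has mean zero. Taylor's
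theorem and (R1) give
\[
\sup_{\theta\in\Theta_n}|\bar G(\theta)-\bar G(\ts)|
=r_n\,O_P\big(n^{-1/2}+\|\widehat\lambda-\lambda\|\big)+O_P(r_n^2)=o_P(n^{-1/2}).
\]
Next,
\[
G(\ts)-\Psi-\phi_h=(\widehat\lambda-\lambda)^\top m(\ts)-(A-g)(\widehat h-h).
\]
Given the first $n_0$ observations, the right-hand side has mean zero and second
moment $o_P(1)$. Since $n_0=o(n)$, Chebyshev's inequality gives
\[
\bar G(\ts)-\Psi=\PP_N\phi_h+o_P(n^{-1/2})=\PP_n\phi_h+o_P(n^{-1/2}).
\]
The same second moment bound and the envelope of the first derivatives give
$\sup_{\Theta_n}\PP_N\{G(\theta)-\Psi-\phi_h\}^2=o_P(1)$. Hence
$\widehat\sigma(\theta)\to\sigma_h$ in probability, uniformly on $\Theta_n$.

Finally, $z$ is bounded. The last term of \eqref{eq-step2} is therefore
$O_P(n^{1/q-1}\log^2n)$ on $\Theta_n$, which is $o_P(n^{-1/2})$ because $q>2$.
Every surviving $\psi$ satisfies the asserted bound, and so does their convex
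hull. The expansion of $\bar G(\widehat\theta)$ follows because
$\Pr(\widehat\theta\in\Theta_n)\to1$.
\end{proof}

\section{Lower bounds}\label{app-lower}

\begin{proof}[Proof of Theorem~\ref{thm-main}(c)]
This is Le Cam's two-point argument. Let $(\theta,\psi)\in\cS_P(\eps)$, and let
$Q$ be a corresponding law. The total variation distance between $P^{n'}$ and
$Q^{n'}$ is at most $\sqrt{2n'\eps}\le1/8$. Under $P$, the interval $I'$ thus
misses $\psi$ with probability at most $\alpha+1/8$. It contains any two such
values with probability at least $1-2\alpha-1/4\ge0.55$. Let their difference
increase to $\omega_P(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-log}]
Under $P=P^{(n)}$, let $X$, $A$, $\Delta$ and $Y$ be independent. Let $X$ be
uniform, $A$ and $\Delta$ fair coins, and $Y$ Bernoulli with mean $n^{-2}$. The
logistic model is correct and $\Psi=0$.

\emph{The modulus.} Let $Q\in\cN(\theta,\psi)$ with $H^2(P,Q)\le\eps$, where
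$\eps\ge1/n$, and put $d=\sqrt{2\eps}$. By \eqref{eq-hell},
$|\sqrt{P\varphi}-\sqrt{Q\varphi}|\le d$ whenever $0\le\varphi\le1$. Thus
$Q[\Delta Y]\le4d^2$. The intercept equation gives $Q[RU]=Q[RY]\le4d^2$, so
$P[RU]\le9d^2$. Since $PU=4P[RU]$, we get $QU\le49d^2$. Therefore
\[
|\psi|\le2(Q[\Delta Y]+QU)\le212\,\eps ,
\]
and $\omega_P(\eps)\le424\,\eps$.

\emph{The alternatives.} Divide $[0,1)$ into $M=\lceil n/\log n\rceil$ equal arcs
with midpoints $x_j$. Let $\bar P$ be the law $P$ with $Y$ set to zero. Let
$\bar Q_j$ agree with $\bar P$, except that controls in arc $j$ always have a
missing outcome. The density $l_j=d\bar Q_j/d\bar P$ equals $2(1-\Delta)$ for
these controls and $1$ for all other subjects. So $\bar Pl_j^2=1+1/(2M)$, and
$\bar P[l_jl_{j'}]=1$ for $j\ne j'$. The $\chi^2$ divergence of
$M^{-1}\sum_j\bar Q_j^n$ from $\bar P^n$ is thus
\[
\frac1M\Big\{\Big(1+\frac1{2M}\Big)^n-1\Big\}\le\frac{\sqrt n}M\to0 .
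\]
The total variation distance between $P^n$ and $\bar P^n$ is at most $1/n$.

Choose $\theta_j$ so that $W^\top\theta_j=\cos\{2\pi(X-x_j)\}-\cos(\pi/M)$. Apart
from the endpoints, this function is positive on arc $j$ and negative elsewhere.
Let $Q_{j,t}$ agree with $\bar Q_j$, except that observed control outcomes are
Bernoulli with mean $\expit(tW^\top\theta_j)$. This law is randomized, and
$t\theta_j$ solves its estimating equation. By symmetry, its target $\psi_t$ does
not depend on $j$. As $t\to\infty$, we have $Q_{j,t}\to\bar Q_j$ in total
variation and
\[
\psi_t\to\frac1{2M}-\frac1M=-\frac1{2M}.
\]
For large $n$, we can thus choose $t=t_n$ such that $\psi_t\le-\log n/(3n)$ and
$M^{-1}\sum_jQ_{j,t}^n$ is within $o(1)$ of $P^n$ in total variation. Under $P$,
the interval $I_n$ then contains $\psi_t$ with probability at least
$1-\alpha-o(1)$. It contains $0$ with probability at least $1-\alpha$, and the
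result follows.
\end{proof}

\paragraph{Continuous covariates.} We justify the statement in
Section~\ref{sec-dis}. Let $g=1/2$, $U=0$ and $\alpha\le1/10$, and let $Y$ be
binary. Under $P_y$, let $X$ be uniform on $[0,1)$, $\Delta=1$, and $Y=y(X)$ in
both arms. Let $Q$ be randomized with $H^2(P_y,Q)\le\eps$. Its target is
$2Q[(2A-1)\{\tilde Y-y(X)\}]$, which is at most $4\eps$ in absolute value by
\eqref{eq-hell}. The modulus over randomized laws is therefore at most $8\eps$.

Now draw $y$ with independent fair values on $n^3$ equal subintervals. The mixture
of the laws $P_y^n$ is within $1/n$ in total variation of the law under which $Y$
is an independent fair coin. Under that law, changing the treated response
probability by $c/\sqrt n$ costs at most $1/(128n)$ in $H^2$, for a small
universal $c>0$. Take any interval that is valid at all randomized laws. By the
two-point argument above, it has length at least $c/\sqrt n$ under that law with
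probability at least $0.55$. Hence it has such a length under some $P_y$ with
probability at least $0.55-1/n$.

\begin{thebibliography}{99}\small

\bibitem[Anthony and Bartlett(1999)]{AB}
Anthony, M. and Bartlett, P. L. (1999). \emph{Neural Network Learning:
Theoretical Foundations}. Cambridge University Press.

\bibitem[Bahadur and Savage(1956)]{BS}
Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical
procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

\bibitem[Bannick et al.(2023)]{Bannick}
Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2023). A general
form of covariate adjustment in randomized clinical trials. arXiv:2306.10213.

\bibitem[Baraud and Birg\'e(2018)]{BB}
Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and
applications. \emph{Ann. Statist.} 46.

\bibitem[Berger and Boos(1994)]{BeBo}
Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set
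for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.

\bibitem[Borwein and Wolkowicz(1981)]{BW}
Borwein, J. and Wolkowicz, H. (1981). Regularizing the abstract convex program.
\emph{J. Math. Anal. Appl.} 83.

\bibitem[Bousquet(2002)]{Bousquet}
Bousquet, O. (2002). A Bennett concentration inequality and its application to
suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334.

\bibitem[Cai and Low(2015)]{CL}
Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions.
\emph{Statist. Sinica} 25.

\bibitem[Chaudhuri and Zivot(2011)]{CZ}
Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in
GMM with weakly identified nuisance parameters. \emph{J. Econometrics} 164.

\bibitem[Chen and Shao(2001)]{CS}
Chen, L. H. Y. and Shao, Q.-M. (2001). A non-uniform Berry--Esseen bound via
Stein's method. \emph{Probab. Theory Related Fields} 120.

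\bibitem[Chernozhukov et al.(2014)]{CCK}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of
suprema of empirical processes. \emph{Ann. Statist.} 42.

\bibitem[Compton and Valiant(2025)]{CV}
Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for
finite-sample location estimation. Preprint.

\bibitem[Derumigny et al.(2025)]{DGG}
Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all?
Non-asymptotically valid and asymptotically exact confidence intervals for
expectations and linear regressions. arXiv:2507.16776.

\bibitem[Donoho and Liu(1991)]{DL}
Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II.
\emph{Ann. Statist.} 19.

\bibitem[Gin\'e and Koltchinskii(2006)]{GK}
Gin\'e, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic
results for ratio type empirical processes. \emph{Ann. Probab.} 34.

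\bibitem[Kitamura et al.(2013)]{KOE}
Kitamura, Y., Otsu, T. and Evdokimov, K. (2013). Robustness, infinitesimal
neighborhoods, and moment restrictions. \emph{Econometrica} 81.

\bibitem[Larsson et al.(2025a)]{LRRa}
Larsson, M., Ramdas, A. and Ruf, J. (2025a). The numeraire e-variable and reverse
information projection. \emph{Ann. Statist.} 53.

\bibitem[Larsson et al.(2025b)]{LRRb}
Larsson, M., Ramdas, A. and Ruf, J. (2025b). E-variables for hypotheses generated
by constraints. Preprint.

\bibitem[Martinez-Taboada and Ramdas(2026)]{MTR}
Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting
on the mean of bounded data. arXiv:2608.21694.

\bibitem[Ming et al.(2026)]{Ming}
Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply
efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

\bibitem[Nordland et al.(2026)]{Nordland}
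Nordland, A., Holst, K. K., Redek, D., Pipper, C. and Iversen, A. T. (2026).
One-step outcome imputation: an alternative to multiple imputation.
arXiv:2606.07174.

\bibitem[Ramdas and Martinez-Taboada(2026)]{RMT}
Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic
confidence sets for unbounded means. arXiv:2610.42058.

\bibitem[Robins and Wang(2000)]{RW}
Robins, J. M. and Wang, N. (2000). Inference for imputation estimators.
\emph{Biometrika} 87.

\bibitem[Romano and Wolf(2000)]{RoW}
Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and
large sample efficiency. \emph{Ann. Statist.} 28.

\bibitem[Sandoval et al.(2026)]{Sandoval}
Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I.
(2026). On nonasymptotic confidence intervals for treatment effects in randomized
experiments. arXiv:2601.11744.

\bibitem[Shekhar and Ramdas(2023)]{SR}
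Shekhar, S. and Ramdas, A. (2023). On the near-optimality of betting confidence
sets for bounded means. Preprint.

\bibitem[Stock and Wright(2000)]{SW}
Stock, J. H. and Wright, J. H. (2000). GMM with weak identification.
\emph{Econometrica} 68.

\bibitem[Stone(1977)]{Stone}
Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

\bibitem[von Bahr and Esseen(1965)]{vBE}
von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment
of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

\bibitem[Wasserman et al.(2020)]{WRB}
Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference.
\emph{Proc. Natl. Acad. Sci. USA} 117.

\bibitem[Zhang et al.(2008)]{ZTD}
Zhang, M., Tsiatis, A. A. and Davidian, M. (2008). Improving efficiency of
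inferences in randomized clinical trials using auxiliary covariates.
\emph{Biometrics} 64.

\end{thebibliography}
\end{document}
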